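# Unfolding the Fourth Moment of a Gaussian Mixture: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The fourth moment of a mixture of $k$ zero-mean Gaussians in $\mathbb R^n$ is a symmetrized, or "folded", copy of the low-rank matrix $X_4=\sum_i\omega_i\,\Sigma_i\otimes\Sigma_i$. Ge, Huang and Kakade unfold it when $k=O(\sqrt n)$. They set aside the standard tools of low-rank recovery because folding has no restricted isometry property.

We determine exactly when trace minimization nevertheless works, for covariances that are random perturbations of a common matrix. It recovers $X_4$ exactly and stably for $k\le(c_*-\epsilon)n^2$ and fails for $k\ge(c_*+\epsilon)n^2$, where $c_*\approx0.054$ is explicit. At the same threshold, the sum of squares of $k$ random trace-free quadratic forms passes from having a unique sum-of-squares representation to lying in the interior of the cone of sums of squares.

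## 1 Introduction

The method of moments for Gaussian mixtures goes back to Pearson (1894). In the worst case, learning the parameters takes exponentially many samples in the number of components (Moitra and Valiant, 2010). In high dimension, however, a few moments often suffice for typical parameters (Hsu and Kakade, 2013).

Ge, Huang and Kakade (2015) gave such a result for general covariances. A central step of their algorithm is to recover the *unfolded* moment $X_4$ from the observable moment $M_4$. This is a matrix sensing problem, but the sensing map is fixed by Isserlis' theorem. They exhibit two mixtures of three Gaussians with equal $M_4$ and different $X_4$, and so turn to an algebraic procedure, which handles $k=O(\sqrt n)$ smoothed components.

Garg, Kayal and Saha (2020) and Bafna et al. (2022) handle more components by decomposing higher moments. The latter reach $\tilde O(n)$ random components from the sixth moment.

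The closest work on the fourth moment is by Taveira Blomenhofer (2023), who unfolds it by semidefinite programming on an open set of instances with $k\le n-1$. He conjectures that the sum of squares of $n$ Gaussian trace-free quadratics is uniquely representable with high probability (Conjecture 4.10), and gives numerical evidence for instances with $\Theta(n^2)$ summands. On the dual side, Hsieh and Kothari (2022) show that degree-4 sum-of-squares cannot refute $n^2/\mathrm{polylog}(n)$ Gaussian quadratic equations. These results leave open whether the rigid structure of folding costs anything on typical instances.

**Question:** *At what number of components does convex unfolding stop working? Is it smaller than for an equal number of independent Gaussian measurements?*

**Our Results.** There is a sharp threshold, and it equals the one for Gaussian measurements.

**Theorem 1.1** (informal statement of Theorem 3.2). *Suppose the covariances are independent Gaussian perturbations, of any size, of a common matrix. Trace minimization unfolds the fourth moment with high probability if $k\le(c_*-\epsilon)n^2$, and fails with high probability if $k\ge(c_*+\epsilon)n^2$. Here $c_*\approx0.054$.*

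A dimension count shows that no method can work beyond about $0.092\,n^2$ components. Our proof also establishes the conjecture quoted above, with the optimal $(c_*-\epsilon)n^2$ in place of $n$ (Corollary 3.3). The model is narrower than that of Ge, Huang and Kakade, whose adversary chooses an arbitrary starting matrix for each component.

**Techniques.** We build certificates by applying a spectral function to a semicircular matrix and correcting with a centered projection. Potechin and Xu (2026) used this scheme for the Lovász theta function, and de la Cerda et al. (2026) used it for ellipsoid fitting. It also resembles message passing with divergence-free denoisers (Ma and Ping, 2017). That rearranging tensor indices creates asymptotic freeness is known from the work of Mingo and Popa (2023) on partial transposes.

Our setting needs three further ingredients:

- a criterion showing that *repeated* folding keeps producing semicircular matrices;
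- a least singular value bound for the $\Theta(n^4)$ dependent linear constraints on a certificate;
- an argument that removes outlying eigenvalues, so that limiting spectral distributions suffice.

**Organization.** Sections 2 and 3 give the notation and results. Section 4 outlines the construction. Section 5 carries it out below the threshold, and Section 6 above it. The appendices prove the technical lemmas and deduce the main theorem.

## 2 Notations

**Matrices.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Scalar functions act on symmetric matrices through their eigenvalues, and $z_+=\max(z,0)$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

**Spaces.** Let $I$ be the $n\times n$ identity. Let $V$ be the space of trace-free symmetric $n\times n$ matrices, with dimension $N=\binom{n+1}2-1$. Let $\mathbb S$ be the space of symmetric operators on $V$, with identity $\mathrm{Id}$. The group $O(n)$ acts on $V$ by conjugation, and hence on $\mathbb S$.

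**Tensors.** An operator on symmetric matrices is also a 4-tensor $Z_{abcd}$, with row index $(a,b)$ and column index $(c,d)$. Its average over all index permutations is $\mathrm{Sym}\,Z$. Knowing $\mathrm{Sym}\,Z$ is the same as knowing the quartic $\langle xx^\top,Z(xx^\top)\rangle$, and $Z$ is called a *Gram matrix* of this quartic. Elements of $\mathbb S$ are extended by zero on $I$.

## 3 Main results

### 3.1 The Model and the Threshold

Let $G_1,\dots,G_k$ be independent Gaussian vectors in $V$ with covariance $\mathrm{Id}/N$.

**Definition 3.1** (Perturbed mixture). Fix a symmetric matrix $\Sigma_0$, numbers $t_1,\dots,t_k$, a scale $\rho>0$ and positive mixing weights $\omega_i$. The components have mean zero and covariances
$$\Sigma_i=\Sigma_0+t_iI+\rho G_i.$$

Conditioning on traces shows that this includes perturbations from the Gaussian orthogonal ensemble (GOE). Positivity of the $\Sigma_i$ is needed only for the mixture to exist.

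By Isserlis' theorem, $M_2=\sum_i\omega_i\Sigma_i$ and $M_4=3\,\mathrm{Sym}\,X_4$. Define
$$\bar X=X_4-M_2\otimes M_2=\sum_i\omega_i(\Sigma_i-M_2)^{\otimes2},\qquad T=\mathrm{Sym}\,\bar X=\tfrac13M_4-\mathrm{Sym}(M_2\otimes M_2).$$
Given an estimate with $\|\hat T-T\|_F\le\delta$, we solve
$$\text{minimize }\operatorname{Tr}X\quad\text{subject to}\quad X\succeq0,\quad\|\mathrm{Sym}\,X-\hat T\|_F\le\delta.\tag{1}$$

To state the threshold, let $\sigma$ be the semicircle law on $[-2,2]$ and put
$$h(u)=\int(z-u)_+^2\,d\sigma(z),\qquad\beta(\alpha)=(1-\alpha)\max_{u\ge0}\Big[(1-\alpha)(1-h(u))-\alpha u^2\Big].\tag{2}$$
On $(0,1)$ the function $\beta$ is continuous and decreases strictly from $1$ to $0$. Define $\alpha_*$ by
$$\beta(\alpha_*)=2/3.$$
Numerically $\alpha_*\approx0.108$, and $c_*=\alpha_*/2$.

The proof uses only that $\alpha_*<1/7$. To check this, note that $49\beta(1/7)=\max_u[36(1-h(u))-6u^2]$. The bracket is at most $32.625<98/3$: for $u\ge3/4$ use $h\ge0$, and for $u\le3/4$ use $h(u)\ge h(3/4)>0.095$.

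**Theorem 3.2** (Main theorem). *Fix $\epsilon>0$.*

*(a) If $k\le(\alpha_*-\epsilon)N$, then w.h.p. the following holds for all $\delta\ge0$ and all admissible $\hat T$: every optimum $\hat X$ of (1) satisfies $\|\hat X-\bar X\|_F\le C_\epsilon n\delta$.*

*(b) If $k\ge(\alpha_*+\epsilon)N$ and $\delta=0$, then w.h.p. (1) has a positive definite feasible point whose trace is smaller than that of $\bar X$.*

When $\Sigma_i\preceq I$, Chebyshev's inequality gives a suitable $\hat T$ from $\mathrm{poly}(n,1/\delta)$ samples. Below the threshold, unfolding therefore takes polynomial time and polynomially many samples.

**Corollary 3.3.** *Let $q_i(x)=x^\top G_ix$ and $f=\sum_iq_i^2$. Call an identity $-\|x\|^4=\sum_jp_j^2+\sum_ir_iq_i$, with quadratic forms $p_j,r_i$, a refutation.*

*(a) If $k\le(\alpha_*-\epsilon)N$, then w.h.p. $f$ has exactly one positive semidefinite Gram matrix, and there is no refutation.*

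*(b) If $k\ge(\alpha_*+\epsilon)N$, then w.h.p. $f$ has a positive definite Gram matrix, and there is a refutation.*

### 3.2 Structure of the Folding Map

We use the classical orthogonal decomposition
$$\mathbb S=L\oplus K\oplus E.$$
Here $L\oplus K$ is the kernel of the contraction $Z\mapsto(\sum_cZ_{acbc})_{a,b}$. Within it, $L$ consists of the fully symmetric tensors (harmonic quartics), and $K$ of the tensors with $\mathrm{Sym}\,Z=0$ (Weyl tensors). The remainder is $E\cong V\oplus\mathbb R$.

For $n\ge5$, the $O(n)$-modules $L,K,V,\mathbb R$ are absolutely irreducible and pairwise non-isomorphic (Fulton and Harris, 1991, §19.5). As fractions of $\dim\mathbb S$, the dimensions of $L$ and $K$ tend to $1/3$ and $2/3$.

So folding retains one third of the coordinates. For comparison, $1-\beta(\alpha)$ is the fraction of Gaussian measurements that trace minimization needs to recover a positive semidefinite matrix of rank $\alpha N$ (Donoho, Gavish and Montanari, 2013; Amelunxen et al., 2014). We do not use this fact.

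Let $\Pi$ and $\Pi_K$ be the projections onto $L$ and $K$, and set
$$R=3\Pi-1,\qquad R_K=2-3\Pi_K.$$
These operators agree on $L\oplus K$, and $R^2=R+2$.

## 4 Outline of the Construction

Fix $\alpha\in(0,1)$ and let $k=\lfloor\alpha N\rfloor$. Let $G$ be the $N\times k$ matrix with columns $G_i$. Its range $U$ is a uniformly random subspace of $V$. Let $P$ be the projection onto $U$, and put
$$Q=\mathrm{Id}-P,\qquad\mathcal QZ=QZQ,\qquad b=(1-\alpha)^2,\qquad\beta=\beta(\alpha).$$
Appendix E deduces our results from the following proposition.

**Proposition 4.1** (Certificates).

*(a) If $\alpha<\alpha_*$, there is $c=c(\alpha)>0$ such that w.h.p. $\|\Pi Z\|_F\ge c\|Z\|_F$ for all $Z\in\ker\mathcal Q$, and some $Y\in L$ satisfies*
$$YP=P,\qquad QYQ\preceq(1-c)Q,\qquad\|Y\|_F\le n/c.$$

*(b) If $\alpha>\alpha_*$, then w.h.p. some $Z\in K$ has $QZQ$ positive definite on $U^\perp$.*

**Step 1. Approximate certificate.** Find a matrix $w$ for which $Rw$ is close to a prescribed multiple of a semicircular matrix $s$. The link with certificates is that $w+Rw\in L$ for every $w$.

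**Step 2. Exact constraints.** Correct this matrix so that it lies in $L$ and acts on $U$ exactly as a scalar. The spectral inequality may now fail in $o(N)$ directions.

**Step 3. Removing outliers.** Subtract the excess in those directions, and show that returning to $L$ costs only $o(1)$ in spectral norm.

## 5 Implementing the Steps

All limits, including those in $o(\cdot)$ and "w.h.p.", are taken along an arbitrary nonprincipal ultrafilter on the values of $n$. This saves passing to subsequences. The final matrices and constants do not depend on the ultrafilter, so Proposition 4.1 follows in the ordinary sense.

For sequences of random elements of $\mathbb S$ with $\mathbb E\|x\|_F^2=O(N)$, write
$$(x,y)=\lim\tfrac1N\mathbb E\operatorname{Tr}(xy),\qquad|x|^2=(x,x),\qquad\tau(x)=(x,\mathrm{Id}).$$
Let $\xi$ be a GOE matrix on $V$, independent of $G$, with $|\xi|=1$.

### Step 1: Approximate Certificate

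The first lemma says that $R$ turns the nonlinear part of a function of a semicircular matrix into a new semicircular matrix. It is proved in Appendix B.

**Lemma 5.1** (Refolding). *There are linear spaces $\mathcal S$ and $\mathcal W$ of such sequences, closed under $|\cdot|$-limits, with the following properties.*

1. *$\mathcal S$, $\mathcal W$ and $\mathrm{Id}$ are mutually orthogonal. The $E$-component of any element of $\mathcal W$ has seminorm zero.*
2. *For $s\in\mathcal S$, the expected spectral distribution of $QsQ$ on $U^\perp$ converges, with its second moment, to the semicircle law of variance $(1-\alpha)|s|^2$.*
3. *$P-\alpha\mathrm{Id}\in\mathcal W$. If $s\in\mathcal S$, $|s|=1$ and $x=\varphi(QsQ)$ with $\varphi$ Lipschitz, then $x-\tau(x)\mathrm{Id}-(x,s)s\in\mathcal W$.*
4. *If $w\in\mathcal W$, then $Rw\in\mathcal S$ and $|Rw|^2=2|w|^2$.*
5. *$\xi$ and $R\xi$ belong to $\mathcal S$.*

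Assume $\alpha\ne\alpha_*$. Let $u>0$ attain the maximum in (2), and put
$$t=u\sqrt{1-\alpha},\qquad\lambda=\max\{\beta,2(1-\beta)\},\qquad\kappa=\sqrt{2\beta(1-\beta)}/\lambda.$$
Then $\kappa<1$, precisely because $\beta\ne2/3$. We can therefore choose $\gamma>0$ with
$$\beta(1-\beta)+2\gamma\alpha t+\gamma^2\alpha(1-\alpha)=\lambda^2/2.\tag{3}$$
Define
$$\Phi(s)=tP+\min(QsQ,t),\qquad w(s)=\Phi(s)-\beta s+\gamma(P-\alpha\mathrm{Id}),$$
$$s_0=\frac{R(P-\alpha\mathrm{Id})}{\sqrt{2\alpha(1-\alpha)}},\qquad s_{j+1}=\frac{Rw(s_j)}\lambda.$$

**Lemma 5.2** (Convergence). *For every $j$ we have $s_j\in\mathcal S$, $|s_j|=1$, $w(s_j)\in\mathcal W$ and $|s_{j+1}-s_j|\le2\kappa^j$.*

*Proof.* Let $s\in\mathcal S$ have $|s|=1$. Write $QsQ=m+p$ with $m=\min(QsQ,t)$ and $p=(QsQ-t)_+$. By Lemma 5.1(2) and the first-order condition in (2),
$$\tau(QsQ)=0,\qquad|QsQ|^2=b,\qquad\tau(p)=\alpha t,\qquad|p|^2=b\,h(u).$$
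Since $mp=tp$ and $(s,P)=0$, it follows that $\tau(\Phi(s))=0$ and
$$(s,\Phi(s))=|\Phi(s)|^2=|m|^2+\alpha t^2=b(1-h(u))-\alpha t^2=\beta.$$
Hence $w(s)\in\mathcal W$, and $|w(s)|^2$ is the left side of (3). So $s\mapsto Rw(s)/\lambda$ preserves the unit sphere of $\mathcal S$, which contains $s_0$.

The map $\Phi$ is the nearest-point projection onto the convex set $\{Y:YP=tP,\ Y\preceq t\,\mathrm{Id}\}$. For unit $s,s'\in\mathcal S$ we therefore have
$$|\Phi(s)-\Phi(s')|^2\le(\Phi(s)-\Phi(s'),s-s')=\beta|s-s'|^2,$$
where the equality uses $\mathcal W\perp\mathcal S$. Thus $|w(s)-w(s')|^2\le\beta(1-\beta)|s-s'|^2$, and the iteration contracts by the factor $\kappa$. ∎

### Step 2: Exact Constraints

For the rest of this section, assume $\alpha<\alpha_*$ unless stated otherwise. Then $\lambda=\beta$ and $b\ge\beta>2/3$. Define the operator
$$\mathcal B=R\,(1-\mathcal Q/b)$$
on $\mathbb S$. The next lemma is proved in Appendix C.

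**Lemma 5.3** (Conditioning). *There is $c=c(\alpha)>0$ such that w.h.p. $\|\Pi Z\|_F\ge c\|Z\|_F$ for all $Z\in\ker\mathcal Q$, and $\|(1+\mathcal B)Z\|_F\ge c\|Z\|_F$ for all $Z\in\mathbb S$.*

We work on this event, and set $(1+\mathcal B)^{-1}=0$ off it. For $F\in\mathbb S$, define
$$\mathcal E(F)=F+\mathcal Qx/b,\qquad\text{where }x=(1+\mathcal B)^{-1}RF.\tag{4}$$
Clearly $\mathcal E(F)P=FP$. Moreover $\mathcal E(F)\in L$. Indeed, $z=F-(1-\mathcal Q/b)x$ satisfies $Rz=RF-\mathcal Bx=x$, so $\mathcal E(F)=z+Rz=3\Pi z$.

For $s\in\mathcal S$, Lemma 5.1 gives
$$(1-\mathcal Q/b)s\in\mathcal W,\qquad\mathcal Bs\in\mathcal S,\qquad|\mathcal Bs|=\theta|s|,\qquad\theta:=\sqrt{2(1-b)/b}<1.\tag{5}$$

Take $s=s_J$, $s'=s_{J+1}$ and $w=w(s)$, for a constant $J$ chosen below. Put $F_0=w+\beta(1-\mathcal Q/b)s$. Then $RF_0=\beta(1+\mathcal B)s+\beta(s'-s)$, so
$$Y_0:=\mathcal E(F_0)=\Phi(s)+\gamma(P-\alpha\mathrm{Id})+\mathcal Qy/b,\qquad y=\beta(1+\mathcal B)^{-1}(s'-s).$$
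We use the expansion
$$(1+\mathcal B)^{-1}=\sum_{i<m}(-\mathcal B)^i+(1+\mathcal B)^{-1}(-\mathcal B)^m.\tag{6}$$
Together with (5), it shows that $y\in\mathcal S$ and $|y|\le2\kappa^J/(1-\theta)$. The exceptional event contributes nothing here, because $\|s_j\|_F=O(\sqrt N)$ for every $P$.

Fix $J$ so that $4\kappa^J/(b(1-\theta))<\gamma/2$, and let $\bar t=t+\gamma(1-\alpha)$. Then
$$Y_0\in L,\qquad Y_0P=\bar tP,\qquad QY_0Q\preceq(\bar t-\gamma)Q+QyQ/b.\tag{7}$$
By Lemma 5.1(2), the fraction of eigenvalues of $QyQ/b$ above $\gamma/2$ tends to zero in probability.

### Step 3: Removing Outliers

Call a sequence of $O(n)$-equivariant maps $P\mapsto F(P)\in\mathbb S$ *tame* if there are a constant $\Lambda$ and invariant events, of probability tending to one, on which
$$\|F(P)\|\le\Lambda,\qquad\|F(P)-F(P')\|_F\le\Lambda\|P-P'\|_F.$$
Tameness is preserved by sums, by $\mathcal Q$, and by Lipschitz spectral functions (Fact F.2). The next lemma is proved in Appendix D.

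**Lemma 5.4** (Outliers). *Let $\mathcal A$ be $R$ or $R_K$ with any $\alpha\in(0,1)$, or $(1+\mathcal B)^{-1}R$ with $\alpha<\alpha_*$. If $F$ is tame, then so is $\mathcal AF$. If also $\operatorname{rank}(F)/N\to0$ in probability, then $\|\mathcal AF\|\to0$ in probability.*

**Proof of Proposition 4.1(a).** By Lemma 5.4, all the $s_j$ are tame, and so is $Y_0$. Hence
$$F_1=\big(QY_0Q-(\bar t-\gamma/2)Q\big)_+$$
is tame. It vanishes on $U$, and by (7) its rank is $o(N)$ in probability. Lemma 5.4 and (4) give $\|\mathcal E(F_1)-F_1\|\to0$ in probability.

Set $Y=(Y_0-\mathcal E(F_1))/\bar t$. Then $Y\in L$ and $YP=P$, and w.h.p. $QYQ\preceq(1-\gamma/(3\bar t))Q$. Each operation in the construction preserves Frobenius norms of order $n$, with constants depending only on $\alpha$. The remaining assertion is in Lemma 5.3. ∎

## 6 The Construction Above the Threshold

**Proof of Proposition 4.1(b).** Now $\lambda=2(1-\beta)$. Take $s=s_J$, $s'=s_{J+1}$ and $w=w(s)$, and put
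$$Z_0=-\tfrac32\Pi_Kw=\tfrac12R_Kw-w\in K.$$
This matrix is tame. Lemma 5.1(1) gives $|R_Kw-Rw|=0$, and $Rw/2=(1-\beta)s'$. Hence
$$Z_0=s-\Phi(s)-\gamma(P-\alpha\mathrm{Id})+y,\qquad y\in\mathcal S,\quad|y|\le2\kappa^J.$$
In particular $QZ_0Q\succeq\gamma\alpha Q+QyQ$.

Choose $J$ with $4\kappa^J<\gamma\alpha/2$. By Lemma 5.1(2), the tame matrix $F=(\tfrac12\gamma\alpha Q-QZ_0Q)_+$ has rank $o(N)$ in probability. Put
$$Z=Z_0+\tfrac32\Pi_KF=Z_0+F-\tfrac12R_KF\in K.$$
By Lemma 5.4, w.h.p. $QZQ\succeq\tfrac13\gamma\alpha Q$. ∎

## 7 Conclusion

Folding annihilates matrices of constant rank. On random instances it nevertheless has the same recovery threshold as Gaussian measurements.

We do not know whether $\Omega(n^2)$ components can be unfolded when each has its own adversarial starting covariance, or when the means are nonzero. Our lower bound concerns program (1), so other efficient methods might succeed between $0.054\,n^2$ and $0.092\,n^2$.

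## Appendix A. Structure of the Folding Map

The harmonic part of a quartic $f$ is
$$f-\frac{\|x\|^2\Delta f}{2(n+4)}+\frac{\|x\|^4\Delta^2f}{8(n+2)(n+4)}.$$
Extend $\Pi$ and $R$ to $V\otimes V$ by zero on antisymmetric operators. Apply the formula to $(x^\top ux)(x^\top vx)$. For $u,v,u',v'\in V$ this gives
$$\langle R(u\otimes v),u'\otimes v'\rangle=2\operatorname{tr}(uu'vv')-\frac{2\operatorname{tr}\big((uv+vu)(u'v'+v'u')\big)}{n+4}+\frac{4\langle u,v\rangle\langle u',v'\rangle}{(n+2)(n+4)}.\tag{8}$$

**Lemma A.1.** *If $v\in V$ and $\|v\|_F\le1$, then $\|R(v\otimes v)\|=O(\|v\|^2)$, and the $E$-component of $v\otimes v$ has Frobenius norm $O(n^{-1/2})$.*

*Proof.* The first claim follows from (8). For the second, $E$ consists of the operators $Z_a$ with quadratic form $u\mapsto\operatorname{tr}(au^2)$, where $a$ is symmetric. On all symmetric matrices this form has eigenvalues $(a_i+a_j)/2$ for $i\le j$, where the $a_i$ are the eigenvalues of $a$. It follows that $\|Z_a\|_F^2=\Omega(n)\|a\|_F^2$. On the other hand, $|\langle Z_a,v\otimes v\rangle|\le\|a\|_F$. ∎

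## Appendix B. Step 1: Refolding

### B.1 Kernels

Let $g$ list the standard Gaussian coordinates of $G$ and $\xi$. A *kernel* of degree $d\ge1$ is a sequence of $O(n)\times O(k)$-invariant tensors with a row leg, a column leg, and $d$ *Gaussian legs* indexed by the coordinates of $g$. The row and column legs each range over $V$ or $\mathbb R^k$.

Write $[w]$ for the random matrix obtained by contracting the Gaussian legs with the Wick product $:\!g^{\otimes d}\!:$. Write $w\circ w'$ for the kernel obtained by contracting the column leg of $w$ with the row leg of $w'$.

For a set $S$ of legs, let $\|w\|_S$ be the spectral norm of $w$ viewed as a map from the legs in $S$ to the others. It is unchanged when $S$ is complemented, and $\|w\|_\emptyset=\|w\|_F$. Moving a leg of dimension $D$ into or out of $S$ changes the norm by a factor of at most $\sqrt D$. If $w\star w'$ is a contraction along a set $J$ of legs, then composing the two maps gives
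$$\|w\star w'\|_{S\cup S'}\le\|w\|_S\,\|w'\|_{S'\cup J}.\tag{9}$$

A kernel is *diffuse* if $\|w\|_S=O(1/n)$ for every nonempty set $S$ of Gaussian legs. Moving legs then gives
$$\|w\|_F=O(n),\qquad\|w\|_{\{\mathrm{row}\}\cup S}=O(1)\quad\text{for every set $S$ of Gaussian legs}.\tag{10}$$
By (9) and (10), $w\circ w'$ is diffuse whenever $w$ and $w'$ are.

A *letter* is a diffuse kernel with $\|w\|_{\{\mathrm{row}\}\cup S}=o(1)$ for every nonempty proper subset $S$ of its Gaussian legs. By complementation, the same then holds with the column leg. The degree-one kernels of $G$, $G^\top$, $\xi$ and $R\xi$ are letters. A *word of length $m$* is a kernel $w_1\circ\dots\circ w_m$ in which each $w_i$ is a letter.

**Lemma B.1.** *If $w,w'$ are diffuse and both outer legs of $w\circ w'$ range over $V$, then $R(w\circ w')$ is a letter.*

*Proof.* Diffuseness is preserved because $R$ is bounded and acts only on the outer legs. We check the other condition for each term of (8).

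Split the row leg of $w$ into two legs $a,a'$ of dimension $n$, and the column leg of $w'$ into $c,c'$. The first term of (8) makes $(a,c)$ the row and $(a',c')$ the column, and projects both onto $V$.

Let $S$ and $S'$ be sets of Gaussian legs of $w$ and $w'$ whose union is nonempty and proper. After exchanging the roles of the two kernels if necessary, both $S$ and the set $\bar S'$ of remaining Gaussian legs of $w'$ are nonempty. By (9) and complementation,
$$\|w\circ w'\|_{\{a,c\}\cup S\cup S'}\le\|w\|_{\{a\}\cup S}\,\|w'\|_{\{c'\}\cup\bar S'}=O(n^{-1/2})\cdot O(n^{-1/2}).$$

For the other terms, let $z$ be the tensor obtained by applying $u\otimes v\mapsto uv+vu$ to the outer legs. This map has norm $O(\sqrt n)$ and rank at most $n^2$, so diffuseness gives $\|z\|_F=O(\sqrt n)$. The second and third terms of (8) contribute $O(\|z\|_F/n)=o(1)$. ∎

### B.2 Products of Letters

Write $x\simeq y$ if $x-y$ is a polynomial matrix of bounded degree with $\mathbb E\|x-y\|_F^2=o(n^2)$. By (9), (10) and Fact F.4, this relation is preserved under multiplication by $[w]$ for diffuse $w$.

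For letters $w_0,w_1$, Schur's lemma gives $\mathbb E\,[w_0][w_1]=c(w_0,w_1)\cdot\text{identity}$. The scalar is bounded, and is zero if the two outer spaces differ.

**Lemma B.2.** *For letters $w_0,\dots,w_m$ with $m\ge1$,*
$$[w_0]\,[w_1\circ\dots\circ w_m]\simeq[w_0\circ\dots\circ w_m]+c(w_0,w_1)\,[w_2\circ\dots\circ w_m],$$
*where the empty word stands for the identity.*

*Proof.* Let $w'=w_2\circ\dots\circ w_m$. Expand the product over partial matchings (Fact F.4). Let $J_1$ and $J'$ be the sets of Gaussian legs of $w_0$ matched into $w_1$ and into $w'$.

The empty matching gives the first term. The matchings in which $J_1$ exhausts the Gaussian legs of both $w_0$ and $w_1$ sum to the second term. Two cases remain.

- *$J_1$ is nonempty and fails to exhaust one of $w_0,w_1$.* Contract these two kernels first. By (9), the result has Frobenius norm $O(n)\cdot o(1)$. Contracting it with $w'$ costs a factor $O(1)$, by (10).
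- *$J_1$ is empty and $J'$ is not.* The Frobenius norm is at most
$$\|w_0\|_F\,\|w_1\circ w'\|_{\{\mathrm{row}\}\cup J'}\le\|w_0\|_F\,\|w'\|_{J'}\,\|w_1\|_{\{\mathrm{row},\mathrm{col}\}}=O(1/n).$$

In both cases the term is $\simeq0$. ∎

### B.3 Proof of Lemma 5.1

Consider symmetric matrices on $V$ that are finite linear combinations of matrices $[w]$. Let $\mathcal S_0$ consist of the combinations of letters, and $\mathcal W_0$ of the combinations of words of length at least two. Let $\mathcal S$ and $\mathcal W$ be their closures. Part 5 is immediate.

*Part 1.* Wick polynomials of positive degree have mean zero. With Lemma B.2, this gives the orthogonality. A unit linear functional of a diffuse $[w]$ has variance $O(n^{-2})$, and $\dim E=N+1$. So the $E$-component has expected squared norm $O(1)$.

*Part 4.* Lemma B.1 gives $R\mathcal W_0\subset\mathcal S_0$, and $R$ is bounded. Then $|Rw|^2=(w,Rw)+2|w|^2=2|w|^2$.

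*Part 2.* First let $s\in\mathcal S_0$. Lemma B.2 reduces every polynomial in $s$ and $GG^\top$ to a combination of $\mathrm{Id}$ and words built from $s,G,G^\top$. The limiting coefficients depend only on $\alpha$ and $|s|$. Hence $(s,GG^\top)$ has the same limiting expected mixed moments as $(|s|\xi,GG^\top)$.

By the Marchenko–Pastur theorem, the nonzero part of the limiting spectrum of $GG^\top$ is bounded away from zero. So $P$ can be approximated by polynomials in $GG^\top$ in each seminorm $\tau(x^{2r})^{1/2r}$. By Hölder's inequality, $QsQ$ has the same limiting moments as $|s|Q\xi Q$. The latter is a GOE matrix on $U^\perp$, and Wigner's theorem applies. Fact F.2 extends the conclusion to $\mathcal S$.

*Part 3.* For a unit $s\in\mathcal S_0$, the preceding argument shows that $x=\varphi(QsQ)$ is a $|\cdot|$-limit of symmetric polynomials in $s$ and $GG^\top$. In their expansions, the only term of length one from $V$ to $V$ is a multiple of $s$. Hence $x$ lies in the orthogonal sum $\mathbb R\,\mathrm{Id}+\mathbb Rs+\mathcal W$, which is the claim. Fact F.2 extends it to $\mathcal S$. The same argument without $s$ applies to $P$. ∎

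## Appendix C. Step 2: Conditioning

We prove Lemma 5.3. For an $N\times k$ matrix $A$, define
$$\mathbf dA=\sqrt6\,\Pi(GA^\top),\qquad\mathbf eA=\tfrac12(G^\top A-A^\top G),\qquad\mathbf H=\mathbf d^*\mathbf d+\mathbf e^*\mathbf e.$$
The map $\mathbf e$ accounts for the trivial relations $q_iq_j-q_jq_i=0$. We first bound $\mathbf H$ on test matrices that are polynomials in $G$.

### C.1 Polynomial Test Matrices

Let $m=\lceil\log^2n\rceil$. Let $A$ have polynomial entries of degree at most $2m$, and write $\|A\|_2^2=\mathbb E\|A\|_F^2$. The Hermite expansion gives $\|\nabla A\|_2^2\le2m\|A\|_2^2$.

For a Gaussian linear map $D=\sum_eg_eD_e$, write $D=D_++D_-$, where
$$D_-=\sum_eD_e\partial_e,\qquad D_+=\sum_eD_e(g_e-\partial_e).$$
Gaussian integration by parts gives
$$\|D_+A\|_2^2=\sum_e\|D_eA\|_2^2+\sum_{e,f}\mathbb E\langle D_e\partial_fA,D_f\partial_eA\rangle.\tag{11}$$

When $D$ is multiplication by $G$ or $G^\top$, the last sum is at most $\|\nabla A\|_2^2/N$. So on polynomials of degree $O(m)$, the maps $G_+$ and $(G^\top)_+$ have norms at most $1+o(1)$ and $\sqrt\alpha+o(1)$. Their adjoints $(G^\top)_-$ and $G_-$ obey the same respective bounds. Therefore
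$$\mathbb E\langle A,\mathbf HA\rangle\le28\|A\|_2^2,\qquad\|\mathbf d_-A\|_2^2+\|\mathbf e_+A\|_2^2\le(7\alpha+o(1))\|A\|_2^2.\tag{12}$$

Now apply (11) to $\mathbf d$. By Schur's lemma, the first sum equals $(6\dim L/N^2)\|A\|_2^2=(1+o(1))\|A\|_2^2$. In an orthonormal basis $(e_p)$ of $V$, the second sum is
$$\frac1N\,\mathbb E\sum_{i,j}\sum_{p,q,a,c}(\partial_{qj}A_{ai})(\partial_{pi}A_{cj})\,\langle e_p\otimes e_a,6\Pi(e_q\otimes e_c)\rangle.$$
The last factor equals
$$\delta_{pq}\delta_{ac}+\delta_{pc}\delta_{aq}+2\langle e_p\otimes e_a,R(e_q\otimes e_c)\rangle.$$

View this as a matrix with rows $(q,a)$ and columns $(p,c)$. Matrix multiplication $u\otimes v\mapsto uv$ has norm at most $\sqrt n$, so (8) shows that every term except $\delta_{pc}\delta_{aq}$ has spectral norm $O(n)$. These terms contribute $O(m/n)\|A\|_2^2$.

The remaining term contributes $\mathbb E\operatorname{tr}(C^2)$, where $C=(G^\top)_-A$. The antisymmetric part of $C$ is $\mathbf e_-A$, so $\mathbb E\operatorname{tr}(C^2)\ge-\|\mathbf e_-A\|_2^2$. We conclude that
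$$\|\mathbf d_+A\|_2^2+\|\mathbf e_-A\|_2^2\ge(1-o(1))\|A\|_2^2.$$
By (12) and the triangle inequality for the pair $(\mathbf dA,\mathbf eA)$,
$$\mathbb E\langle A,\mathbf HA\rangle\ge\big((1-\sqrt{7\alpha})^2-o(1)\big)\|A\|_2^2\ge c_0\|A\|_2^2.\tag{13}$$
Here $c_0>0$ because $\alpha<1/7$.

### C.2 The Least Singular Value

By (12) and (13), the compression of $28-\mathbf H$ to polynomials of degree at most $2m$ has norm at most $28-c_0$. Since $\mathbf H$ has degree two, applying $28-\mathbf H$ to a constant $m$ times never leaves this space. Hence
$$\mathbb E\operatorname{Tr}(28-\mathbf H)^{2m}\le Nk\,(28-c_0)^{2m}.$$
Markov's inequality gives $\mathbf H\succeq c_0/2$ w.h.p. Also $\|G\|\le2$ w.h.p.

Every $Z\in\ker\mathcal Q$ has the form $\frac12(GA^\top+AG^\top)$. Adding $GB$ to $A$, with $B$ antisymmetric, does not change $Z$. Choose $A$ orthogonal to all such $GB$, so that $\mathbf eA=0$. Then
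$$6\|\Pi Z\|_F^2=\langle A,\mathbf HA\rangle\ge\tfrac{c_0}2\|A\|_F^2\ge\tfrac{c_0}8\|Z\|_F^2.$$
This is the first assertion of Lemma 5.3.

### C.3 Inverting $1+\mathcal B$

We have the identity
$$b(1+\mathcal B)=(1-\Pi)\mathcal Q+\Pi(3b-2\mathcal Q).$$
Suppose $\|Z\|_F=1$ and $\|(1+\mathcal B)Z\|_F=\eta\le1$. Put $y=\mathcal QZ$. Then $y-\Pi y$ and $\Pi(3bZ-2y)$ both have norm $O(\eta)$.

Pairing the second with $y$, and using the first, gives $(3b-2)\|y\|_F^2=O(\eta)$. Since $b>2/3$, both $y$ and $\Pi Z$ have norm $O(\sqrt\eta)$. The first assertion, applied to $Z-y$, now gives $1=O(\sqrt\eta)$. So $\eta$ is bounded below. ∎

## Appendix D. Step 3: Outliers

We treat low-rank test matrices separately from those with small spectral norm. This parallels the split into compressible and incompressible vectors of Rudelson and Vershynin (2009). For fixed $\varepsilon>0$, let
$$V_\varepsilon=\{v\in V:\|v\|_F\le1,\ \|v\|\le2/\sqrt{\varepsilon n}\}.$$

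### D.1 Test Matrices of Small Spectral Norm

**Lemma D.1.** *Let $\mathcal A$ be as in Lemma 5.4. There is a constant $M_\varepsilon$ such that, for large $n$ and each $v\in V_\varepsilon$, with probability at least $0.9$,*
$$\mathcal A(v\otimes v)=\Theta+\Theta',\qquad\|\Theta\|\le M_\varepsilon/\sqrt N,\qquad\|\Theta'\|_F\le\varepsilon.$$

*Proof.* For $R$ and $R_K$ this follows from Lemma A.1. In the remaining case, put $\Theta_0=\sqrt N\,R(v\otimes v)$. By Lemma A.1, $\|\Theta_0\|=O_\varepsilon(1)$, $\|\Theta_0\|_F\le2\sqrt N$, and the $E$-component of $\Theta_0$ has norm $o(\sqrt N)$. All estimates below are uniform in $v$.

A bounded deterministic operator $\mathcal J$ on $\mathbb S$ that commutes with $O(n)$ acts on $L$ and $K$ as scalars. Their limits $a_L,a_K$ satisfy
$$(\xi,\mathcal J\xi)=\tfrac13a_L+\tfrac23a_K,\qquad(R\xi,\mathcal J\xi)=\tfrac23a_L-\tfrac23a_K.$$

Take first the positive semidefinite operator $\mathcal J=\mathbb E(\mathcal B^m)^*\mathcal B^m$. By (5), $(\xi,\mathcal J\xi)=\theta^{2m}$. Hence
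$$\mathbb E\|\mathcal B^m\Theta_0\|_F^2\le(12\theta^{2m}+o(1))N.\tag{14}$$

Next take $\mathcal J=\mathbb E\mathcal B^i$ with $i\ge1$. By (5), $\mathcal B^i\xi\in R\mathcal W$. Since $R\xi$ and $R^2\xi$ lie in $\mathcal S\perp\mathcal W$, both inner products above vanish. Hence
$$\|\mathbb E\,\mathcal B^i\Theta_0\|_F=o(\sqrt N).\tag{15}$$

We now construct functions $\Theta_i(P)$, with bounded spectral norms and bounded Lipschitz constants, such that
$$\mathbb E\|\Theta_i-\mathcal B^i\Theta_0\|_F^2=o(N).$$
Suppose $\Theta_i$ is given. The matrix $\mathcal B\Theta_i-\mathbb E\mathcal B\Theta_i$ is centered and $O(1)$-Lipschitz in $P$. By Fact F.1 and a net of the unit sphere of $V$, its spectral norm is at most some constant $C_i$ with probability at least $1-e^{-N}$. Define $\Theta_{i+1}$ by clipping its eigenvalues to $[-C_i,C_i]$. The subtracted mean has norm $o(\sqrt N)$, by (15) and the inductive hypothesis. This completes the induction.

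Finally, apply (6) to $\Theta_0$, and take $\Theta=N^{-1/2}\sum_{i<m}(-1)^i\Theta_i$. For a large enough constant $m$, the claim follows from (14), Lemma 5.3 and Markov's inequality. ∎

### D.2 Proof of Lemma 5.4

Let $x=\mathcal AF$. Fix $\eta\in(0,1]$ such that $\operatorname{rank}F\le\eta N$ w.h.p.; the value $\eta=1$ is always allowed. Let $\Omega$ be an invariant event of probability tending to one on which this rank bound holds, $F$ obeys its tameness bounds, and $\mathcal A$ is bounded. Constants $C$ below do not depend on $\eta$ or $\varepsilon$.

On $\Omega$ we have $\|x\|_F\le C\sqrt{\eta N}$. By Schur's lemma, $\mathbb E[1_\Omega x^2]$ is a scalar, and it is at most $C\eta$. So for each $v$ in the unit ball of $V$,
$$\|xv\|_F\le C\sqrt\eta\quad\text{with probability at least }0.9.\tag{16}$$

*Comparing two points.* Let $P,P'\in\Omega$ be at Frobenius distance at most $r$, and use primes for quantities evaluated at $P'$. Subtracting the equations that define $x$ and $x'$ gives
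$$x-x'=\mathcal A'D,\qquad D=F-F'+(\mathcal Q-\mathcal Q')x/b.$$
The last term is absent when $\mathcal A$ is $R$ or $R_K$. We have $(\mathcal Q-\mathcal Q')x=(Q-Q')xQ+Q'x(Q-Q')$ and $\operatorname{rank}(F-F')\le2\eta N$. Therefore
$$\|D\|_F\le Cr(1+\|x\|),\qquad\|D\|_*\le Cr\sqrt{\eta N}.\tag{17}$$

*Splitting a test matrix.* Let $v\in V$ have $\|v\|_F=1$. Split its spectral decomposition at absolute value $1/\sqrt{\varepsilon n}$, and project both parts onto $V$. This gives $v=v_1+v_2$, where $v_2\in V_\varepsilon$ and $v_1$ is the projection of a matrix with rank at most $\varepsilon n$ and Frobenius norm at most one.

*The low-rank part.* By Fact F.3, the possible $v_1$ have an $\varepsilon$-net of size $\exp(CN\varepsilon\log(1/\varepsilon))$. Put $r=C\sqrt{\varepsilon\log(1/\varepsilon)}$. By Fact F.1 and a union bound, the following holds w.h.p.: for every net point, some $P'\in\Omega$ within distance $r$ of $P$ satisfies (16) at that point. Then (17) gives, for all $v_1$,
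$$\|xv_1\|_F\le C\sqrt\eta+C\varepsilon^{1/3}(1+\|x\|).\tag{18}$$

*The remaining part.* The set $V_\varepsilon$ has a $\frac1{10}$-net of size at most $21^N$. In the same way, w.h.p., for every net point $v$ some $P'\in\Omega$ within an absolute constant distance of $P$ satisfies both (16) and the conclusion of Lemma D.1.

Each of our three operators $\mathcal A$ is self-adjoint. For the third, this follows from $(1+R\mathcal D)^{-1}R=R(1+\mathcal DR)^{-1}$ with $\mathcal D=1-\mathcal Q/b$. Hence
$$|\langle v,(x-x')v\rangle|=|\langle\mathcal A'(v\otimes v),D\rangle|\le\frac{M_\varepsilon}{\sqrt N}\|D\|_*+\varepsilon\|D\|_F.$$
Using (17) and passing from the net to all of $V_\varepsilon$, we obtain
$$|\langle v_2,xv_2\rangle|\le C(1+M_\varepsilon)\sqrt\eta+C\varepsilon(1+\|x\|)+\tfrac15\|x\|.\tag{19}$$

*Conclusion.* We have $|\langle v,xv\rangle|\le3\|xv_1\|_F+|\langle v_2,xv_2\rangle|$. Take the supremum over $v$. For small $\varepsilon$, the multiples of $\|x\|$ in (18) and (19) can be moved to the left side. Thus w.h.p.
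$$\|x\|\le C(1+M_\varepsilon)\sqrt\eta+C\varepsilon^{1/3}.$$
With $\eta=1$ this bounds $\|x\|$ on an invariant event, and (17) then bounds the Lipschitz constant. So $x$ is tame. If $\operatorname{rank}(F)/N\to0$ in probability, let first $\eta\to0$ and then $\varepsilon\to0$. ∎

## Appendix E. Proofs of Theorem 3.2 and Corollary 3.3

We may assume that $\epsilon$ is small.

**Theorem 3.2(a).** Add independent columns to $G$, and apply Proposition 4.1(a) with $\alpha=\alpha_*-\epsilon$. A subscript $V$ denotes the $V\times V$ block of an operator. The block $\bar X_V$ is supported on $U$.

Let $H=\hat X-\bar X$. Then $\operatorname{Tr}H\le0$ and $\|\mathrm{Sym}\,H\|_F\le2\delta$. We have
$$\langle3\,\mathrm{Sym}(I\otimes I),H\rangle=\langle I,HI\rangle+2\operatorname{Tr}H,\tag{20}$$
and the left side is $O(n\delta)$. Therefore
$$\operatorname{Tr}H_V=\operatorname{Tr}H-\langle I,HI\rangle/n\le O(\delta).$$

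Since $Y\in L$, we have $|\langle Y,H_V\rangle|=|\langle Y,\mathrm{Sym}\,H\rangle|=O(n\delta)$. The operator $\mathrm{Id}-Y$ annihilates $U$ and dominates $cQ$. Hence
$$c\operatorname{Tr}(Q\hat X_VQ)\le\langle\mathrm{Id}-Y,H_V\rangle\le O(n\delta).$$
As $\mathcal QH_V=Q\hat X_VQ\succeq0$, this gives $\|\mathcal QH_V\|_F=O(n\delta)$. Also $\|\Pi H_V\|_F\le2\delta$. The singular value bound, applied to $H_V-\mathcal QH_V$, yields $\|H_V\|_F=O(n\delta)$.

Finally, $H-H_V=I\otimes a+a\otimes I$ for some symmetric $a$, and its symmetrization has norm $O(n\delta)$. Since
$$6\|\mathrm{Sym}(I\otimes a)\|_F^2=(n+4)\|a\|_F^2+(\operatorname{tr}a)^2\ge\|I\otimes a\|_F^2,$$
we conclude that $\|H\|_F=O(n\delta)$. ∎

**Theorem 3.2(b).** The range of $\bar X$ contains $\sum_ic_iG_i$ whenever $\sum_ic_i=\sum_ic_it_i=0$. So it contains a uniformly random subspace $U\subset V$ of dimension $\lfloor(\alpha_*+\epsilon/2)N\rfloor$. Take $Z$ from Proposition 4.1(b), and for small $\eta>0$ put
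$$H=Z-\eta\,\mathrm{Id}+\eta(1-1/n)\,I\otimes I.$$
The quartic of $\mathrm{Id}$ is $(1-1/n)\|x\|^4$, so $\mathrm{Sym}\,H=0$. Since $\operatorname{Tr}Z=0$, we have $\operatorname{Tr}H=-\eta(N-n+1)<0$.

The quadratic form of $H$ is positive definite on $U^\perp\oplus\mathbb RI$, which contains $\ker\bar X$. So for small $\zeta>0$, the matrix $\bar X+\zeta H$ is positive definite and feasible, and its trace is smaller than that of $\bar X$. ∎

**Corollary 3.3.** Both arguments above apply with $GG^\top$ in place of $\bar X$.

For (a), let $GG^\top+H$ be a positive semidefinite Gram matrix of $f$. Then $\langle I,HI\rangle\ge0$, so (20) forces $\operatorname{Tr}H\le0$. The proof of Theorem 3.2(a) with $\delta=0$ gives $H=0$.

Next, the fully symmetric tensor $3\,\mathrm{Sym}(I\otimes I)-2Y$ is a positive semidefinite operator that annihilates $U$. Its functional on quartics is nonnegative on squares, zero on multiples of the $q_i$, and equal to $n(n+2)$ on $\|x\|^4$. So no refutation exists.

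For (b), the proof of Theorem 3.2(b) gives a positive definite Gram matrix. Hence $f-\eta\|x\|^4$ is a sum of squares for some $\eta>0$, which rearranges into a refutation. ∎

## Appendix F. Auxiliary Facts

**Fact F.1** (Concentration; Meckes, 2019, Chapter 5). Let $P$ be a uniformly random projection of given rank in $\mathbb R^N$, with the Frobenius distance. The probability that $P$ is farther than $r$ from a given set of measure at least $1/2$ is at most $2e^{-cNr^2}$, for an absolute $c>0$. The same bound holds for the probability that a 1-Lipschitz function deviates from its mean by more than $r$.

**Fact F.2** (Bhatia, 1997). Let $x,y$ be symmetric matrices. If $\varphi$ is 1-Lipschitz, then $\|\varphi(x)-\varphi(y)\|_F\le\|x-y\|_F$. The ordered eigenvalue lists of $x$ and $y$ are at Euclidean distance at most $\|x-y\|_F$.

**Fact F.3** (Candès and Plan, 2011, Lemma 3.1). The $n\times n$ matrices of rank at most $r$ and unit Frobenius norm have an $\varepsilon$-net of size at most $(9/\varepsilon)^{(2n+1)r}$.

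**Fact F.4** (Janson, 1997, Chapter 3). A kernel of degree $d$ satisfies $\mathbb E\|[w]\|_F^2\le d!\,\|w\|_F^2$, with equality if it is symmetric in its Gaussian legs. The product $[w][w']$ is the sum, over all partial matchings between the two sets of Gaussian legs, of the Wick polynomials of the corresponding contractions of $w\circ w'$.
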